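# Cliques compatible with a hypergraph adjacency matrix: sharp thresholds for certification and robust recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency matrix of a $d$-uniform hypergraph records how many hyperedges contain each pair of vertices. Many hypergraphs share one matrix, yet a clique of size $k\gg\sqrt n$ planted in a random hypergraph can be recovered from the matrix alone. We ask which cliques occur in the other hypergraphs with the same matrix. For a random hypergraph of fixed density $p$, the largest has size $(\kappa+o(1))n$, and we determine $\kappa$ for all $d$ and $p$. For $p<(d-1)^{-(d-2)}$ the answer is exact: a set is a clique in one of these hypergraphs if and only if the entries it spans are large enough to accommodate a clique. We also find the sharp thresholds for detection and exact recovery when an adversary may delete non-clique hyperedges before the matrix is formed. Both are linear in $n$ and attained in polynomial time. The exact criterion and the recovery threshold extend to sparse hypergraphs. The main tool turns fractional hypergraphs into hypergraphs with a prescribed adjacency matrix.

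## 1 Introduction

Group interactions are often stored as pairwise co-occurrence counts. We identify a $d$-uniform hypergraph on $[n]$ with its indicator vector $H\in\{0,1\}^{\mathcal E}$, where $\mathcal E=\binom{[n]}d$. Its *adjacency matrix* is given by
$$
A(H)_{ij}=\sum_{e\supset\{i,j\}}H_e\quad(i\ne j),\qquad A(H)_{ii}=0. \tag{1.1}
$$
A *clique* is a vertex set all of whose $d$-subsets are hyperedges, and $\omega(H)$ is the largest size of a clique. The matrix does not determine $\omega(H)$.

**Example 1.1.** The 3-uniform hypergraphs
$$
\{124,134,234,123,167,257,356\}\quad\text{and}\quad\{124,134,234,127,136,235,567\}
$$
have equal adjacency matrices. Only the first has a clique of size four.

Alaluusua and Vinay Kumar [1] showed that the matrix nevertheless suffices to detect and recover a planted clique at the $\sqrt n$ scale, as in the known efficient algorithms for the whole hypergraph. Their guarantees rely on the random model for the background. We study what the matrix itself implies about cliques.

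**Definition 1.2 (Compatible cliques).** Let $A$ be the adjacency matrix of a $d$-uniform hypergraph. A set is *compatible* with $A$ if it is a clique of some $d$-uniform $G$ with $A(G)=A$. Put
$$
\omega^+(A)=\max_{A(G)=A}\omega(G),\qquad \omega^-(A)=\min_{A(G)=A}\omega(G).
$$

**Definition 1.3 (Planted model and thinnings).** Let $S$ be a uniformly random $k$-subset of $[n]$. Let $H$ contain every $d$-subset of $S$, and each other $d$-set independently with probability $p$. We write $\mathbb P_k$ for the law of $(H,S)$. A *thinning* of $(H,S)$ is a hypergraph $G\subset H$ in which $S$ is still a clique. When $k=0$, every $G\subset H$ is a thinning.

We consider three tasks.

- **Certification.** A certificate is a function of $A$ that bounds the clique number of every hypergraph with adjacency matrix $A$. Regardless of running time, the best upper bound is $\omega^+(A)$ and the best lower bound is $\omega^-(A)$.

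- **Robust detection.** An adversary sees $(H,S)$ and hands us the adjacency matrix of a thinning. The risk of a test $\varphi$ is
$$
R(\varphi)=\mathbb P_0\big(\varphi(A(G))=1\text{ for some thinning }G\big)+\mathbb P_k\big(\varphi(A(G))=0\text{ for some thinning }G\big).
$$

- **Robust recovery.** An estimator $\hat S$ *succeeds* on $(H,S)$ if $\hat S(A(G))=S$ for every thinning $G$.

The parameters $d,k,p$ are known throughout.

Section 2 describes earlier work and Section 3 states the results. Section 4 outlines the arguments and lists open cases. The proofs are in Section 5, and Appendix A states the results that we quote.

### 1.1 Our contributions

For each task, each $d\ge3$ and each fixed $p\in(0,1)$, we find the threshold together with its leading constant. For $d=3$ the thresholds, divided by $n$, are as follows.

| | $p\le 1/2$ | $p\ge1/2$ |
|---|---|---|
| Largest compatible clique | $p$ | $1/2$ |
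| Robust detection | $p$ | $p^{1/3}/(p^{1/3}+(1-p)^{1/3})$ |
| Robust recovery | $p$ | $p^{1/2}/(p^{1/2}+(1-p)^{1/2})$ |

The impossibility results are unconditional, and polynomial-time algorithms match them. We also prove the following.

- **Exact criterion.** For $p<(d-1)^{-(d-2)}$ we characterize all compatible sets. For $d\ge5$ it follows that $\omega^+(A)$ is concentrated on two consecutive integers.
- **No lower certificate.** Even with a planted clique on $0.99n$ vertices, $\omega^-(A)$ is bounded.
- **Sparse regime.** The exact criterion and the recovery threshold persist for $n^{-(d-2)}\log^4n\ll p\ll1$.

**Notation.** The integer $d\ge3$ is fixed, limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Formula (1.1) defines $A(x)$ for every $x\in\mathbb R^{\mathcal E}$. We write $B_e$ for the adjacency matrix of the single hyperedge $e$. For a pair $P=\{i,j\}$, the matrix $E_P=E_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\|X\|_{\max}=\max_{i,j}|X_{ij}|$ and $y^\pm=\max(\pm y,0)$. Finally,
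$$
\mu=p\binom{n-2}{d-2}
$$
is the common off-diagonal entry of $\mathbb E_0A$.

## 2 Related work

The closest works are [1] and the paper of Kothari, Louis, Paul and Raghavendra [17]. Improving on [14], the latter certifies a bound $O(\sqrt n)$ from the full hypergraph at fixed $p$, also against a monotone adversary. It is phrased for independent sets, which are the cliques of the complement. Its introduction remarks, without proof, that the adjacency matrix gives no sublinear certificate and that the analysis based on it fails against strong adversaries. The linear order in Theorem 3.1 was therefore anticipated there. To our knowledge, the constants, the exact criterion and the robust thresholds are new.

Monotone adversaries go back to Blum and Spencer [4]. Feige and Krauthgamer [9] showed that planted cliques in graphs can still be found at the $\sqrt n$ scale in their presence. Moitra, Perry and Wein [20] showed that they shift the reconstruction threshold of the stochastic block model. For hypergraph block models, Gaudio and Joshi [12] allow monotone changes to the entries of the adjacency matrix. Our adversary acts before the projection, so it can also lower entries inside $S\times S$.

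LaRock and Lambiotte [19] give a search algorithm that lists the hypergraphs with a given adjacency matrix. Bresler, Guo, Polyanskiy and Yao [5] study when a sparse random hypergraph can be reconstructed from its projection. Our densities lie above that range.

Finding a hypergraph with a prescribed adjacency matrix is a design problem, and Theorem 5.2 is in the spirit of Keevash's existence theorems [16]. We give a short direct proof of the version we need, in which hyperedges may be forced or forbidden and none is repeated. It combines the octahedral moves of Graver and Jurkat [13] and Wilson [24], local decoding as in [16, 18], Beck's dyadic use of the Beck–Fiala theorem [2, 3], and absorption [22]. The density $(d-1)^{-(d-2)}$ corresponds to the classical bound $n\ge(d-1)k+1$ for a subdesign on $k$ points [7, 8].

## 3 Main results

One formula gives all three thresholds. For integers $m>t\ge1$, let $\mathcal P_{m,t}$ be the finite set of monic polynomials of degree $t$ with $t$ distinct roots in $\{0,\dots,m-1\}$. Given $\beta>0$ and $g\in\mathcal P_{m,t}$, let $z_g$ be the positive solution of
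$$
\sum_{j=0}^{m-1}\binom mj z^{m-j}\big(p\,g(j)^++\beta\, g(j)^-\big)=(1-p)\,g(m). \tag{3.1}
$$
It exists and is unique because the left side increases strictly from $0$ to $\infty$. Set $\kappa(m,t,\beta)=(1+\max_g z_g)^{-1}$, and call a maximizing $g$ *extremal*. Define
$$
\kappa_{\rm cert}=\kappa(d,2,1-p),\qquad \kappa_{\rm det}=\kappa(d,2,p),\qquad \kappa_{\rm rec}=\kappa(d-1,1,p). \tag{3.2}
$$
For $d=3$ these are the values in Section 1.1. For $d=4$ and $p=1/2$ we get $\kappa_{\rm cert}=\kappa_{\rm det}\approx0.591$ and $\kappa_{\rm rec}\approx0.627$.

In all three cases, the polynomial with roots $0,\dots,t-1$ turns (3.1) into $p(1+z)^{d-2}=1$. Every other $g$ is nonzero at some $j<t$, which gives $z_g=O(p^{-1/(d-1)})$ as $p\to0$. Hence the three constants are at most $p^{1/(d-2)}$, with equality for small $p$.

### 3.1 Certification

**Theorem 3.1 (Largest compatible clique).** *Fix $p,\varepsilon\in(0,1)$ and let $A=A(H)$ under $\mathbb P_0$. W.h.p.:*

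*(a) every set of size at most $(1-\varepsilon)\kappa_{\rm cert}n$ is compatible with $A$;*

*(b) no set of size at least $(1+\varepsilon)\kappa_{\rm cert}n$ is compatible with $A$.*

*Part (b) is certified by checking that $\|A-\mathbb E_0A\|_{\max}\le cn^{d-2}$, for a constant $c=c(d,p,\varepsilon)>0$.*

A compatible set $S$ with $|S|\ge d$ must satisfy
$$
A_{ij}\ge\binom{|S|-2}{d-2}\qquad\text{for all distinct }i,j\in S. \tag{3.3}
$$
Below an explicit density there is no other obstruction.

**Theorem 3.2 (Exact criterion).** *Fix $0<p<(d-1)^{-(d-2)}$. Under $\mathbb P_0$, w.h.p. the compatible sets of size at least $d$ are exactly those satisfying (3.3). If instead $(d-1)^{-(d-2)}<p<1$, then $\kappa_{\rm cert}<p^{1/(d-2)}$, and w.h.p. (3.3) is not sufficient.*

**Corollary 3.3.** *Fix $0<p<(d-1)^{-(d-2)}$. Under $\mathbb P_0$, w.h.p.:*

*(a) if $d\ge5$, then $\omega^+(A)\in\{k_n,k_n+1\}$ for a deterministic sequence $k_n$;*

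*(b) if $d=3$, then $\omega^+(A)=pn-(1+o(1))\sqrt{2p(1-p)\,n\log n}$.*

In the other direction, the matrix does not prove that the planted clique is present, even when the algorithm of [1] finds it.

**Proposition 3.4.** *Fix $p,\varepsilon\in(0,1)$. There is a constant $C$ such that, for $0\le k\le(1-\varepsilon)n$, w.h.p. under $\mathbb P_k$ we have $\omega^-(A(H))\le C$.*

### 3.2 Detection

**Theorem 3.5 (Robust detection).** *Fix $p,\varepsilon\in(0,1)$. If $k\ge(1+\varepsilon)\kappa_{\rm det}n$, then a test computable in randomized polynomial time has risk $o(1)$. If $d\le k\le(1-\varepsilon)\kappa_{\rm det}n$, then every test has risk at least $1-o(1)$.*

### 3.3 Exact recovery

The optimal estimator scores each row separately.

> **Algorithm 1 (Row scores).**
> **Input:** a matrix $A$ and the parameters $k,d,p$.
> 1. Let $g(j)=j-a$ be extremal for $\kappa_{\rm rec}$.
> 2. For each vertex $u$, let $\sigma_u$ be the sum of the $k-1$ largest off-diagonal entries of row $u$, minus $\frac a{d-1}\sum_jA_{uj}$.
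> 3. Return the $k$ vertices with the largest scores.

**Theorem 3.6 (Robust recovery).** *Fix $p,\varepsilon\in(0,1)$. If $k\ge(1+\varepsilon)\kappa_{\rm rec}n$, then Algorithm 1 succeeds w.h.p. If $d\le k\le(1-\varepsilon)\kappa_{\rm rec}n$, then every estimator succeeds with probability $o(1)$.*

### 3.4 Sparse regime

**Theorem 3.7.** *Suppose that $p\to0$ and $\mu\gg\log^4n$. Fix $\varepsilon\in(0,1)$ and put $k^*=p^{1/(d-2)}n$.*

*(a) The criterion of Theorem 3.2 and Corollary 3.3(a) remain valid. In particular, $\omega^+(A)=(1+o(1))k^*$ w.h.p. under $\mathbb P_0$.*

*(b) If $k\ge(1+\varepsilon)k^*$, then the estimator that returns the rows containing an entry of size at least $\binom{k-2}{d-2}$ succeeds w.h.p. If $d\le k\le(1-\varepsilon)k^*$, then every estimator succeeds with probability $o(1)$.*

## 4 Discussion

### 4.1 Proof strategy

Call $|e\cap S|$ the *type* of a hyperedge $e$. The matrix $A(G)$ determines $\sum_eG_e\,g(|e\cap S|)$ for every quadratic $g$, and each such sum restricts the size of a clique on $S$. By duality, if none of these restrictions is violated, then weights depending only on the type give a fractional hypergraph with a clique on $S$ and adjacency matrix $\mathbb E_0A$.

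The adversary leads to the same linear program with different bounds on the weights. For recovery, the decisive alternative replaces a single clique vertex, so the program is posed on the $(d-1)$-uniform link of that vertex.

The main step is to pass from fractional weights to a hypergraph with exactly the required matrix. We round so that the sum of the errors over every corner of the matrix is $O(\log^4n)$. These corner sums are essentially the coefficients of the error in a basis of adjacent $2\times2$ moves. It is therefore enough to reserve $O(\log^4n)$ copies of each move before rounding.

### 4.2 Comparison with the full hypergraph and outlook

At fixed $p$, the full hypergraph allows efficient certification and robust detection at the $\sqrt n$ scale [17, Theorem 4]. Projection preserves that scale for ordinary detection and recovery [1], while our results show that the certified and robust versions need cliques of linear size.

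In the sparse regime, the sufficient scale in [1] is $p^{1/(2(d-1))}\sqrt n$. This exceeds $k^*$ when $p\ll n^{-(d-1)(d-2)/d}$. In that range Theorem 3.7(b) improves on it even without an adversary.

Some cases remain open. The entrywise rule of Theorem 3.7(b) also detects robustly, but we prove a matching lower bound for detection only at fixed $p$. We do not treat $\mu=O(\log^4n)$, and we have no exact criterion for $p\ge(d-1)^{-(d-2)}$.

## 5 Proofs

We first prove the realization theorem and solve the linear program. The results of Section 3 are then derived from these two tools.

### 5.1 Realizing a prescribed matrix

A symmetric integer matrix $X$ with zero diagonal is *divisible* if $d-1$ divides each row sum and $\binom d2$ divides $\sum_{i<j}X_{ij}$. Adjacency matrices and their integer combinations are divisible. Given $Z\subset[n]$, a pair is *free* if it is not contained in $Z$.

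**Definition 5.1.** A family $\mathcal G\subset\mathcal E$ is *$c$-rich relative to $Z$* if each member has at most one vertex in $Z$ and the following hold.

- **(R1)** For any collection of at most four free pairs, there are at least $cn^{d-2}$ sets $R$ of size $d-2$, disjoint from these pairs, such that $P\cup R\in\mathcal G$ for each pair $P$ in the collection.
- **(R2)** Each free pair lies in at least $cn^d$ sets $Q$ of size $d+2$ with $\binom Qd\subset\mathcal G$.

When $Z=\emptyset$ we simply say *$c$-rich*.

**Theorem 5.2 (Realization).** *For every $c>0$ there are $\delta,C>0$ such that the following holds for large $n$. Let $|Z|\le n/2$, let $\mathcal G$ be $c$-rich relative to $Z$, and let $\eta n^{d-2}\ge C\log^4n$. Let $x\in[0,1]^{\mathcal E}$ satisfy $\eta\le x_e\le1-\eta$ on $\mathcal G$, and $x_e\in\{0,1\}$ whenever $|e\cap Z|\ge2$. Let $A$ be a divisible matrix that agrees with $A(x)$ on the pairs inside $Z$ and satisfies*
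$$
\|A-A(x)\|_{\max}\le\delta\eta n^{d-2}.
$$
*Then there is a hypergraph $G$ with $A(G)=A$ such that $G_e=x_e$ whenever $x_e\in\{0,1\}$.*

Relabel the vertices so that $Z$ is an initial segment of $[n]$.

#### 5.1.1 Rounding

For a symmetric matrix $X$ with zero diagonal, define
$$
\Phi_{st}(X)=\sum_{i\le s}\sum_{j\ge t}X_{ij}\quad(1\le s<t\le n),\qquad D_s(X)=\frac1{d-1}\sum_{i\le s}\sum_jX_{ij}\quad(1\le s\le n).
$$
Let $\|X\|_*$ be the largest absolute value of these quantities. With the convention $\Phi_{0,t}=\Phi_{s,n+1}=0$, we have $X_{st}=\Phi_{st}-\Phi_{s-1,t}-\Phi_{s,t+1}+\Phi_{s-1,t+1}$. Thus the $\Phi_{st}$ determine $X$, and $\|X\|_{\max}\le4\|X\|_*$. Also,
$$
\Phi_{st}(B_e)=|e\cap[1,s]|\cdot|e\cap[t,n]|,\qquad D_s(B_e)=|e\cap[1,s]|. \tag{5.1}
$$

**Lemma 5.3.** *There is an integer $L=L(n,d)=O(\log^4n)$ such that, for every $x\in[0,1]^{\mathcal E}$, some hypergraph $G$ agrees with $x$ on its integer coordinates and satisfies $\|A(x)-A(G)\|_*\le L$.*

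*Proof.* Consider the dyadic intervals in $[n]$ at $h=\lceil\log_2n\rceil+1$ scales. Form a matrix with columns indexed by $\mathcal E$. It has a row $(|e\cap I|)_e$ for each dyadic interval $I$, and a row $(|e\cap I|\,|e\cap I'|)_e$ for each ordered pair of dyadic intervals. Each column has sum at most $dh+d^2h^2$. Lemma A.3 gives a rounding with at most this error in each row.

Every interval is a disjoint union of at most $2h$ dyadic intervals. By (5.1), the error in each $\Phi_{st}$ and each $D_s$ is a sum of at most $4h^2$ row errors. ∎

#### 5.1.2 Switches

A *pattern* is one of the following matrices, or its negative.

1. $E_{n-1,n}$.
2. $E_{s,b}-E_{s+1,b}$ for $1\le s<n$, with one fixed choice of $b=b(s)\in\{n-2,n-1,n\}\setminus\{s,s+1\}$.
3. $C_{st}=E_{st}-E_{s+1,t}-E_{s,t-1}+E_{s+1,t-1}$ for $t\ge s+3$ and $t\ge|Z|+2$.
4. $C'_s=E_{s-1,s}-E_{s-1,s+1}-E_{s,s+2}+E_{s+1,s+2}$ for $2\le s\le n-2$ and $s>|Z|$.

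Each pattern has the form $\sum_P\pm E_P$ with at most four pairs, all of them free. We call these its *root pairs*, and their vertices its *roots*. There are at most four roots.

A *switch* consists of a pattern and a *kernel* $R$, which is a $(d-2)$-set containing no root. Its hyperedges are the sets $P\cup R$. In the *initial position*, those with a minus sign are present and those with a plus sign are absent. Flipping all of them changes the adjacency matrix by $\sum_P\pm B_{P\cup R}$, the *effect* of the switch.

Patterns of kinds 3 and 4 have zero row sums. For these, all contributions to pairs meeting $R$ cancel, so the effect equals the pattern.

**Lemma 5.4.** *There is a constant $C_d$ with the following property. Suppose a collection contains at least $C_dL$ switches of each pattern, and each of their hyperedges has at most one vertex in $Z$. Then every divisible $X$ that vanishes inside $Z$ and satisfies $\|X\|_*\le L$ is the sum of the effects of a subcollection.*

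*Proof.* By divisibility, all $D_s(X)$ are integers and $d$ divides $D_n(X)$. Subtract the effects of $|D_n(X)|/d$ switches of kind 1 to make $D_n=0$. By (5.1), the norm remains $O(L)$.

By (5.1) again, a switch of kind 2 at position $s$ changes $D_s$ by $\pm1$ and changes no other $D_{s'}$. It changes $\Phi_{s't'}$ only if $s'=s$ or $t'=s+1$, and then by at most $d^2$. Use $|D_s|=O(L)$ such switches at each position to make every $D_s$ zero. Each $\Phi_{s't'}$ is affected by at most two positions. We obtain an integer matrix $X'$ that has zero row sums, vanishes inside $Z$, and satisfies $\|X'\|_*=O(L)$.

The zero row sums give
$$
\Phi_{s,s+1}(X')=-2\sum_{i<j\le s}X'_{ij}.
$$
This number is even, and it is zero for $s=1$ and $s=n-1$. If $s<t\le|Z|+1$, then $\Phi_{st}(X')$ equals the sum of the first $s$ rows, so it is also zero. Hence
$$
X''=X'-\sum_{t\ge s+3}\Phi_{st}(X')\,C_{st}+\frac12\sum_{s=2}^{n-2}\Phi_{s,s+1}(X')\,C'_s
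$$
involves only available patterns, with integer coefficients of size $O(L)$.

It remains to show that $X''=0$. The only nonzero corner sum of $C_{st}$ is $\Phi_{st}=1$. Among the indices $(s',t')$ with $t'\ne s'+2$, the only nonzero corner sum of $C'_s$ is $\Phi_{s,s+1}=-2$. Thus $\Phi_{st}(X'')=0$ whenever $t\ne s+2$. For $2\le s\le n-1$, the quantity $\Phi_{s-1,s}+\Phi_{s,s+1}-2\Phi_{s-1,s+1}$ is the sum of row $s$, which is zero for $X''$. So the remaining corner sums vanish as well. ∎

**Lemma 5.5.** *For large $n$, a family $\mathcal G$ that is $c$-rich relative to $Z$ contains $\lceil C_dL\rceil$ switches of each pattern, no two sharing a hyperedge, such that every pair lies in $O(\log^4n)$ of their hyperedges.*

*Proof.* Each pair is a root pair of $O(1)$ patterns. It is therefore a root pair of at most $\Lambda=O(\log^4n)$ of the required switches, where we take $\Lambda$ to be an integer. Each vertex is a root of at most $\Lambda n$ switches, and there are at most $\Lambda n^2$ switches in total.

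Say that a switch *charges* each pair that meets its kernel and lies in the union of its kernel and roots. Let $K$ be a large integer constant. Choose the kernels one at a time from the sets given by (R1), subject to three rules:

1. no vertex lies in more than $K\Lambda n$ kernels;
2. no pair is charged more than $K^2\Lambda$ times;
3. no hyperedge is used twice.

At any stage, at most $dn/K$ vertices have reached the first limit. Each vertex takes part in at most $(K+1)\Lambda n$ switches, each of which charges at most $d+1$ pairs at that vertex. So each vertex lies in $O(n/K)$ pairs that have reached the second limit. The first two rules therefore exclude $O(n^{d-2}/K)$ kernels.

Every pair in a hyperedge of a switch is a root pair or a charged pair. Each pair thus lies in at most $4(K^2+1)\Lambda$ hyperedges already used, and the third rule excludes only $O(\log^4n)$ kernels. If $K$ is large in terms of $c$ and $d$, a valid kernel is always available. ∎

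#### 5.1.3 Conclusion of the proof

*Proof of Theorem 5.2.* Let $\mathcal W$ be the set of hyperedges of the switches from Lemma 5.5. Obtain $x'$ from $x$ by putting every switch in its initial position. Then $Y=A-A(x')$ vanishes inside $Z$, and
$$
\|Y\|_{\max}\le\delta\eta n^{d-2}+O(\log^4n).
$$

We first remove this error fractionally. Let $|Q|=d+2$. After taking complements in $Q$, the inclusion matrix between the pairs and the $d$-subsets of $Q$ is the adjacency matrix of the Kneser graph $K(d+2,2)$. Its eigenvalues are $\binom d2$, $-(d-1)$ and $1$, so it is invertible. For each pair $P\subset Q$ there is thus a vector $y^{P,Q}$, supported on $\binom Qd$ and with entries $O(1)$, such that $A(y^{P,Q})=E_P$.

A given pair $P$ meets $O(n^{2-i}\log^4n)$ members of $\mathcal W$ in exactly $i$ vertices, for $i=0,1,2$. Each of these lies in at most $n^i$ sets $Q\supset P$ of size $d+2$. As $n^2\log^4n=o(n^d)$, condition (R2) leaves, for each free $P$, at least $cn^d/2$ sets $Q\supset P$ with $\binom Qd\subset\mathcal G\setminus\mathcal W$. Let $y^P$ be the average of $y^{P,Q}$ over these sets, and put
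$$
y=\sum_{P\text{ free}}Y_P\,y^P.
$$
Then $A(y)=Y$, and $y$ is supported on $\mathcal G\setminus\mathcal W$. Each hyperedge lies in at most $n^2$ sets $Q$, so $|y_e|=O(n^{2-d}\|Y\|_{\max})$. This is at most $\eta$ when $\delta$ is small and $C$ is large. Thus $x''=x'+y$ lies in $[0,1]^{\mathcal E}$ and satisfies $A(x'')=A$.

Round $x''$ to a hypergraph $G_0$ by Lemma 5.3. The integer coordinates of $x$ lie outside $\mathcal G$ and have not changed, and every switch is still in its initial position. The matrix $A-A(G_0)$ is divisible, vanishes inside $Z$, and has $\|\cdot\|_*$-norm at most $L$. Flipping the switches given by Lemma 5.4 produces $G$. ∎

### 5.2 The linear program

Let $(m,t,\beta)$ be one of the triples in (3.2), and let $\kappa=\kappa(m,t,\beta)$. Let $V$ be a set of $n-O(1)$ vertices and let $T\subset V$ have size $\ell$. The number of $m$-subsets of $V$ that meet $T$ in $j$ vertices is
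$$
w_j=\binom\ell j\binom{|V|-\ell}{m-j}.
$$
For a polynomial $g$, put
$$
N(g)=\sum_{j<m}w_j\big(p\,g(j)^++\beta\,g(j)^-\big).
$$

**Lemma 5.6.** *Fix $p,\varepsilon\in(0,1)$ and let $n$ be large.*

*(a) If $m\le\ell\le(1-\varepsilon)\kappa n$, then there is $f:\{0,\dots,m\}\to\mathbb R$ with $f(m)=1-p$ and $-\frac p{1+\varepsilon}\le f(j)\le\frac\beta{1+\varepsilon}$ for $j<m$, such that*
$$
\sum_{b\in\binom Vm:\ b\supset P}f(|b\cap T|)=0\qquad\text{for every }P\in\binom Vt. \tag{5.2}
$$

*(b) If $\ell\ge(1+\varepsilon)\kappa n-1$ and $g$ is extremal, then $(1-p)w_mg(m)-N(g)=\Omega(n^m)$.*

*Proof.* (a) Put $z=(|V|-\ell-m)/\ell$. Then $w_j/w_m\ge\binom mjz^{m-j}$. For large $n$ we have $1+z\ge(1+\varepsilon)/\kappa$, so $z\ge(1+\varepsilon)z_g$ for every $g\in\mathcal P_{m,t}$. By (3.1),
$$
N(g)\ge(1+\varepsilon)(1-p)\,w_m\,g(m) \tag{5.3}
$$
for these polynomials.

We claim that (5.3) holds for every $g$ of degree at most $t$. This is clear if $g(m)\le0$, so we may assume $g(m)=1$. The hyperplanes $\{g(j)=0\}$, $j<m$, cut this $t$-dimensional affine space into polyhedra that contain no line. On each polyhedron $N$ is affine and nonnegative, so it attains its minimum at a vertex. A vertex has $t$ roots in $\{0,\dots,m-1\}$ and is therefore a positive multiple of a member of $\mathcal P_{m,t}$. This proves the claim.

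Now $N(g)$ is the maximum of $-\sum_{j<m}w_jh_jg(j)$ over $h\in[-p,\beta]^m$. By the separation theorem, every linear functional dominated by $N$ has this form for some such $h$. Apply this to the right side of (5.3), and set $f(j)=h_j/(1+\varepsilon)$ for $j<m$. With $f(m)=1-p$, we obtain
$$
\sum_{j\le m}w_jf(j)g(j)=0\qquad\text{whenever }\deg g\le t.
$$
For $g(j)=\binom ji\binom{m-j}{t-i}$, this is the sum of the left side of (5.2) over all $P$ with $|P\cap T|=i$. These terms are equal by symmetry, so each is zero.

(b) Put $z=n/\ell-1$. Then $w_j=\frac{\ell^m}{m!}\binom mjz^{m-j}+O(n^{m-1})$ and $z\le z_g-\Omega(1)$. The claim follows because the left side of (3.1) is strictly increasing. ∎

We record two further facts. The polynomials $j(j-1)$, $j(d-j)$ and $(d-j)(d-j-1)$ span the quadratics. So for each quadratic $g$ there is a fixed linear combination $Q_g(X,U)$ of $\mathbf 1_U^\top X\mathbf 1_U$, $\mathbf 1_U^\top X\mathbf 1_{U^c}$ and $\mathbf 1_{U^c}^\top X\mathbf 1_{U^c}$ such that
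$$
\sum_ex_e\,g(|e\cap U|)=Q_g(A(x),U),\qquad |Q_g(X,U)|=O(n^2\|X\|_{\max}). \tag{5.4}
$$
Also, if $\mu\gg\log n$, then Lemma A.1 shows that w.h.p. under $\mathbb P_0$,
$$
\|A-\mathbb E_0A\|_{\max}\le3\sqrt{\mu\log n}. \tag{5.5}
$$

### 5.3 Proofs of Theorem 3.1 and Proposition 3.4

*Proof of Theorem 3.1.* Assume (5.5). The rest of the argument is deterministic.

(a) Sets of size less than $d$ are trivially compatible, so let $d\le|S|\le(1-\varepsilon)\kappa_{\rm cert}n$. Take $f$ from Lemma 5.6(a) with $V=[n]$ and $T=S$, and set $x_e=p+f(|e\cap S|)$. Then $A(x)=\mathbb E_0A$, and $x_e=1$ for $e\subset S$.

On $\mathcal G=\{e:e\not\subset S\}$ we have $\eta\le x_e\le1-\eta$, where $\eta=\frac\varepsilon{1+\varepsilon}\min(p,1-p)$. This family is $c$-rich for some $c=c(d,\varepsilon)$, because the new vertices in (R1) and (R2) may be chosen anywhere outside $S$. Theorem 5.2 gives a hypergraph with adjacency matrix $A$ in which $S$ is a clique.

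(b) Suppose $A(G)=A$ and $S$ is a clique of $G$ with $|S|\ge(1+\varepsilon)\kappa_{\rm cert}n$. For an extremal $g$, Lemma 5.6(b) gives
$$
Q_g(A-\mathbb E_0A,S)=\sum_e(G_e-p)\,g(|e\cap S|)\ge(1-p)w_dg(d)-N(g)=\Omega(n^d).
$$
By (5.4), this is impossible if $\|A-\mathbb E_0A\|_{\max}\le cn^{d-2}$ for a small constant $c$. ∎

*Proof of Proposition 3.4.* Condition on $S$. Partition $[n]$ into $q$ nearly equal parts, where $q$ is a large constant. Set $x_e=0$ if $e$ lies inside a part, and $x_e=\mathbb E[H_e\mid S]$ otherwise. By Lemma A.1, w.h.p.
$$
\|A(H)-A(x)\|_{\max}\le(n/q)^{d-2}+o(n^{d-2}).
$$

Let $\mathcal G$ consist of the $d$-sets lying neither inside $S$ nor inside a part, so that $x_e=p$ on $\mathcal G$. In (R1) and (R2), choose each new vertex outside $S$ and outside all parts already met. For large $q$ there are at least $\varepsilon n/2$ choices at each step. Hence $\mathcal G$ is $c$-rich with $c$ independent of $q$.

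For $q$ large enough, Theorem 5.2 applies with $\eta=\min(p,1-p)$. The resulting hypergraph has no hyperedge inside a part, so its clique number is at most $q(d-1)$. ∎

### 5.4 Proofs of Theorem 3.2, Corollary 3.3 and Theorem 3.7(a)

#### 5.4.1 Sufficiency of the criterion

We treat fixed $p<(d-1)^{-(d-2)}$ and the sparse regime together. Assume (5.5), and let $S$ satisfy (3.3) with $k=|S|\ge d$. All estimates below are uniform in $S$. Put
$$
\nu=\binom{k-2}{d-2},\qquad M=\binom{n-k}{d-2},\qquad \rho=\frac{(d-2)k}{n-k},\qquad \theta=(1-\nu/\mu)^+.
$$
Since $\nu\le(1+o(1))\mu$, we have $k/n\le p^{1/(d-2)}+o(1)$. The number $p^{1/(d-2)}$ is bounded away from $1/(d-1)\le1/2$. Hence $k\le n/2$, and for a constant $c>0$,
$$
\rho\le1-c,\qquad \frac\mu M=\frac{(1+o(1))\,p}{(1-k/n)^{d-2}}\le1-c.
$$

Each pair $\{i,j\}\subset S$ lies in $M$ sets of type 2. Choose $A_{ij}-\nu=(\theta+o(1))\mu$ of them uniformly at random, independently for different pairs. This number is nonnegative by (3.3), and it is at most $M$. Call the resulting hypergraph $F$.

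A pair with exactly one vertex in $S$ lies in $(\theta\rho+o(1))\mu$ members of $F$ on average. For a pair disjoint from $S$ the average is $(\theta\alpha\rho^2+o(1))\mu$, where $\alpha=\frac{d-3}{2(d-2)}$. By Lemma A.1, we can fix $F$ so that all these counts are within $o(\mu)$ of their means.

Define
$$
a_1=1-\theta\rho,\qquad a_0=1-\rho a_1-\theta\alpha\rho^2=1-\rho+\theta(1-\alpha)\rho^2.
$$
Both numbers lie in $[1-\rho,1]$. Set $x_e=1$ if $e\subset S$ or $e\in F$. Set $x_e=a_j\mu/M$ if $e$ has type $j\in\{0,1\}$, and $x_e=0$ otherwise.

By construction, $A(x)=A$ on the pairs inside $S$. A pair with exactly one vertex in $S$ lies in $(1+o(1))M$ sets of type 1. A pair disjoint from $S$ lies in $(\rho+o(1))M$ sets of type 1 and $(1+o(1))M$ sets of type 0. The choice of $a_1$ and $a_0$ therefore gives $\|A-A(x)\|_{\max}=o(\mu)$.

The sets of types 0 and 1 form a family that is $c'$-rich relative to $S$, for some $c'=c'(d)$. Apply Theorem 5.2 with $Z=S$ and $\eta=c\mu/M$, noting that $\eta n^{d-2}\ge c\mu\gg\log^4n$. It follows that $S$ is compatible with $A$.

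#### 5.4.2 Failure at larger densities

Let $\kappa=p^{1/(d-2)}>1/(d-1)$, and suppose that $\kappa_{\rm cert}=\kappa$. By Theorem 3.1(a), there are hypergraphs $G$ satisfying (5.5) and having cliques $S$ with $|S|/n\to\kappa$. Let $e_j$ count the hyperedges of $G$ of type $j$, and let $J\sim\mathrm{Bin}(d,\kappa)$. By (5.4), every quadratic $g$ satisfies
$$
\sum_je_j\,g(j)=p\binom nd\,\mathbb E g(J)+o(n^d).
$$
For $g(j)=j(j-1)$ the main term is $d(d-1)\kappa^d\binom nd$, which the clique alone supplies. Thus $e_j=o(n^d)$ for $2\le j<d$.

For $g(j)=(j-1)(j-d)$ the left side is then at least $-o(n^d)$. However,
$$
\mathbb Eg(J)=d(1-\kappa)\big(1-(d-1)\kappa\big)<0,
$$
a contradiction. Hence $\kappa_{\rm cert}<\kappa$. For a fixed $\kappa'$ strictly between them, w.h.p. all sets of size $\lfloor\kappa'n\rfloor$ satisfy (3.3) and none is compatible. This completes the proof of Theorem 3.2. ∎

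#### 5.4.3 Consequences

Let $k_\pm$ be the largest $k$ with $\binom{k-2}{d-2}\le\mu\pm3\sqrt{\mu\log n}$. By the criterion and (5.5), w.h.p. $k_-\le\omega^+(A)\le k_+$. Both bounds equal $(1+o(1))p^{1/(d-2)}n$.

Consecutive values of $\binom{k-2}{d-2}$ near $\mu$ differ by $\Theta(\mu^{(d-3)/(d-2)})$. For $d\ge5$ this is $\Omega(\mu^{2/3})\gg\sqrt{\mu\log n}$, so $k_+\le k_-+1$. This proves Corollary 3.3(a) and Theorem 3.7(a).

Now let $d=3$, fix $a>0$, and put $k=\lfloor pn-a\sqrt{2p(1-p)n\log n}\rfloor$. Call a pair *low* if $A_{ij}<k-2$. By Lemma A.2(a), a pair is low with probability $\pi=n^{-a^2+o(1)}$.

If $a>1$, then w.h.p. there are $o(n)$ low pairs. Removing a vertex from each leaves at least $k$ vertices, and any $k$ of them form a compatible set.

If $a<1$, we use that each hyperedge affects three pairs. By Lemma A.2(b), a given $k$-set contains no low pair with probability at most
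$$
(1-\pi)^{\binom k2/3}=\exp\big(-n^{2-a^2+o(1)}\big).
$$
A union bound over at most $2^n$ sets shows that w.h.p. no $k$-set is compatible. This proves Corollary 3.3(b). ∎

### 5.5 Proofs of Theorems 3.5 and 3.6

#### 5.5.1 Algorithms

Write $H$ as the union of the planted clique and a background hypergraph with law $\mathbb P_0$.

For detection, let $g$ be extremal for $\kappa_{\rm det}$, and take $V=[n]$ and $\ell=k$ in Section 5.2. By Lemma A.1 and a union bound, w.h.p. the following holds for all $k$-sets $U$ and all $j$: the background has at most $pw_j+n^d/\log n$ hyperedges meeting $U$ in $j$ vertices.

Under $\mathbb P_0$, every thinning $G$ then satisfies
$$
\max_{|U|=k}Q_g(A(G),U)\le p\sum_{j\le d}w_jg(j)^++o(n^d).
$$
Under $\mathbb P_k$, every thinning satisfies
$$
Q_g(A(G),S)\ge w_dg(d)-p\sum_{j<d}w_jg(j)^--o(n^d).
$$
By Lemma 5.6(b), the second bound exceeds the first by $\Omega(n^d)$. Comparing the maximum with the midpoint of the two main terms gives a test with risk $o(1)$.

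It suffices to compute the maximum to within a small constant times $n^d$. Replace $A(G)$ by the block-constant matrix $\tilde A$ of Lemma A.4. The value $Q_g(\tilde A,U)$ depends only on the sizes of the intersections of $U$ with boundedly many classes. All possibilities can be enumerated in polynomial time.

For recovery, let $m=d-1$, $|V|=n-1$ and $\ell=k-1$. The score in Algorithm 1 is
$$
\sigma_u=\max_{U\not\ni u,\ |U|=k-1}\ \sum_{e\ni u}G_e\,g(|e\cap U|).
$$
Since $m\ge2$, Lemma A.1 permits a union bound over all $u$ and $U$. So w.h.p., for all $u,U,j$, at most $pw_j+n^m/\log n$ background hyperedges contain $u$ and meet $U$ in $j$ vertices. For every thinning it follows that
$$
\sigma_u\le p\sum_{j\le m}w_jg(j)^++o(n^m)\qquad(u\notin S).
$$
Taking $U=S\setminus\{u\}$ gives
$$
\sigma_u\ge w_mg(m)-p\sum_{j<m}w_jg(j)^--o(n^m)\qquad(u\in S).
$$
By Lemma 5.6(b), every vertex of $S$ scores higher than every other vertex.

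#### 5.5.2 Impossibility

Call two planted instances *confusable* if they have thinnings with equal adjacency matrices.

**Lemma 5.7.** *Fix $p,c\in(0,1)$. Let $H^1,H^2$ be independent, with cliques planted on given sets $S^1,S^2$. For $i=1,2$, let $q^i\in[0,1]^{\mathcal E}$ satisfy $q^i_e=1$ for $e\subset S^i$ and $q^i_e\le p$ otherwise. Suppose that $A(q^1)=A(q^2)$. Suppose also that $cp\le q^2_e\le(1-c)p$ for every $e$ meeting a set $W$ of size at least $cn$. Then w.h.p. the two instances are confusable.*

*Proof.* Put $x^i_e=H^i_e\,q^i_e/\mathbb P(H^i_e=1)$. This vector equals $1$ inside $S^i$ and $0$ outside $H^i$. Any hypergraph agreeing with its integer coordinates is therefore a thinning.

By Lemma A.1, w.h.p. $\|A(x^1)-A(x^2)\|_{\max}=o(n^{d-2})$. Round $x^1$ to a thinning $G^1$ by Lemma 5.3. Then $\|A(G^1)-A(x^2)\|_{\max}=o(n^{d-2})$ as well.

Let $\mathcal G$ be the set of hyperedges of $H^2$ meeting $W$, so that $c\le x^2_e\le1-c$ on $\mathcal G$. We show that w.h.p. $\mathcal G$ is $c'$-rich for a constant $c'>0$.

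For (R1), the $(d-2)$-subsets of $W$ avoiding the given pairs qualify independently, each with probability at least $p^4$. Lemma A.1 and a union bound apply.

For (R2), the expected number of qualifying $Q\supset P$ with $Q\setminus P\subset W$ is $\Omega(n^d)$. There are at most $n^{d-i}$ hyperedges meeting $P$ in $i$ vertices, and each affects the count by at most $n^i$. The squares of these bounds sum to $O(n^{d+2})$. By Lemma A.2(c), the count falls below half its mean with probability $\exp(-\Omega(n^{d-2}))$.

Theorem 5.2, applied to $x^2$ and $A(G^1)$, now gives the second thinning. ∎

*Detection.* Take $S^1=\emptyset$, $S^2=S$ and $W=S^c$. Let $f$ be given by Lemma 5.6(a) for $\kappa_{\rm det}$, with $V=[n]$ and $T=S$. For $e\subset S$ put $q^1_e=p$ and $q^2_e=1$. For other $e$ put
$$
q^1_e=\tfrac12\big(p-f(|e\cap S|)\big),\qquad q^2_e=\tfrac12\big(p+f(|e\cap S|)\big).
$$
By (5.2), $A(q^1)=A(q^2)$, so Lemma 5.7 applies. When the instances are confusable, any test errs on a thinning of at least one of them. Hence $R(\varphi)\ge1-o(1)$, which proves Theorem 3.5. ∎

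*Recovery.* Let $|T|=k-1$, let $u,v\notin T$ be distinct, and put $S^1=T\cup\{u\}$ and $S^2=T\cup\{v\}$. Let $f$ be given by Lemma 5.6(a) for $\kappa_{\rm rec}$, with $V=[n]\setminus\{u,v\}$.

For $b\in\binom V{d-1}$, put $(q_+(b),q_-(b))=(1,p)$ if $b\subset T$, and $q_\pm(b)=\frac12\big(p\pm f(|b\cap T|)\big)$ otherwise. Define
$$
q^1_{b\cup\{u\}}=q^2_{b\cup\{v\}}=q_+(b),\qquad q^1_{b\cup\{v\}}=q^2_{b\cup\{u\}}=q_-(b).
$$
On the remaining $d$-sets, let both vectors equal $1$ inside $T$ and $p/2$ elsewhere. Then
$$
A(q^1)-A(q^2)=\sum_bf(|b\cap T|)\big(B_{b\cup\{u\}}-B_{b\cup\{v\}}\big)=0.
$$
Indeed, the contributions to pairs inside $V$ cancel, and rows $u$ and $v$ vanish by (5.2). So Lemma 5.7 applies with $W=V\setminus T$.

Now fix an integer $h$. Choose $T$ and distinct $v_1,\dots,v_h\notin T$ uniformly at random, and generate conditionally independent instances with planted sets $T\cup\{v_i\}$. Each has law $\mathbb P_k$, and w.h.p. every two are confusable. In that event an estimator succeeds on at most one of them. Its success probability is therefore at most $1/h+o(1)$. Since $h$ is arbitrary, Theorem 3.6 follows. ∎

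### 5.6 Proof of Theorem 3.7(b)

Write $\nu=\binom{k-2}{d-2}$. If $k\ge(1+\varepsilon)k^*$, then $\nu\ge(1+\varepsilon/2)\mu$ for large $n$. In any thinning, the entries for pairs inside $S$ are at least $\nu$. By Lemma A.1, w.h.p. all other entries are at most $(1+o(1))\mu$. This proves the first assertion.

Let $d\le k\le(1-\varepsilon)k^*$, so that $\nu\le(1-\varepsilon)\mu$ and $k=o(n)$. A sparse random hypergraph is not rich, so Lemma 5.7 is unavailable. Instead we construct a thinning in which several rows of the matrix coincide.

Fix $h$ and put $r=d-1$. Choose $T,v_1,\dots,v_h$ as above, and let $S=T\cup\{v_1\}$ and $V=[n]\setminus\{v_1,\dots,v_h\}$. Give each $d$-set not contained in $S$ an independent uniform label in $[0,1]$, and include it in $H$ if its label is at most $p$. For $b\in\binom Vr$, let $U_{i,b}$ be the label of $b\cup\{v_i\}$.

**Step 1: approximate degrees.** Put $\gamma=\varepsilon/3$ and $\xi=\log^{-3/2}n$. Let $L_1$ be the $r$-uniform hypergraph consisting of all $r$-subsets of $T$ and all other $b$ with $U_{1,b}\le\gamma p$. The expected degree $\mu_w$ of a vertex $w$ in $L_1$ is $\nu+(\gamma+o(1))\mu$ for $w\in T$, and $(\gamma+o(1))\mu$ otherwise.

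Choose $q_0,q_1$ so that the same expected degrees arise when each $b$ with $|b\cap T|=j\le1$ is included with probability $q_j$. These are two triangular linear equations. As $k=o(n)$, their solution is
$$
q_1=(\nu/\mu+\gamma+o(1))p,\qquad q_0=(\gamma+o(1))p.
$$
Both numbers lie in $[0,(1-\gamma)p]$. For $i\ge2$, let $L_i^0$ consist of the sets $b$ with $j=|b\cap T|\le1$ and $U_{i,b}\le(1-\xi)q_j$.

Fix $i\ge2$. Since $\sqrt{\mu\log n}=o(\xi\mu)$, Lemma A.1 shows that w.h.p. the deficits $\rho_w=\deg_{L_1}(w)-\deg_{L_i^0}(w)$ satisfy
$$
\gamma\xi\mu/3\le\rho_w\le2\xi\mu\qquad(w\in V).
$$
Their sum is divisible by $r$.

**Step 2: splitting the deficits.** Let $\tau=\lceil4\xi\mu\rceil$. Write $\sum_w\rho_w=s_1+\dots+s_\tau$, where the $s_\ell$ are multiples of $r$ differing by at most $r$. Each $s_\ell$ is $\Omega(n)$.

We check the condition of Lemma A.5 for a set of $a$ vertices. If $a\ge\max_\ell s_\ell$, then $\sum_\ell\min(s_\ell,a)$ is the total deficit. Otherwise it is at least $\tau a/2\ge2\xi\mu a$. In both cases it is at least the deficit of the set. Hence there are sets $V_1,\dots,V_\tau\subset V$ with $|V_\ell|=s_\ell$ such that each $w$ lies in exactly $\rho_w$ of them.

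**Step 3: exact degrees.** Condition on $L_1$ and on all labels $U_{i,b}$ that are at most $(1-\gamma)p$, and fix the sets $V_\ell$. Split $((1-\gamma)p,p]$ into $4\tau$ intervals of length
$$
\pi=\frac{\gamma p}{4\tau}\asymp\frac{\log^{3/2}n}{n^{r-1}},
$$
and reveal the labels in these intervals in increasing order. Given the past, each unrevealed label falls in the next interval independently, with probability at least $\pi$.

Stop if some vertex lies in more than $2\mu$ revealed sets. By Lemma A.1 this has probability $o(1)$. Before stopping, the unrevealed $r$-subsets of any $V_\ell$ have minimum degree $(1-o(1))\binom{|V_\ell|-1}{r-1}$, because $\mu=o(n^{r-1})$.

By Lemma A.6, each interval therefore supplies a perfect matching of the first unmatched $V_\ell$ with conditional probability at least $1/2$. Since $\tau\to\infty$, w.h.p. all $\tau$ sets receive a matching. These matchings share no edge with each other or with $L_i^0$. Adding them to $L_i^0$ gives a hypergraph $L_i$ with the same degree sequence as $L_1$.

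**Step 4: conclusion.** W.h.p. this construction works for all $i=2,\dots,h$. Let $G$ consist of the $d$-subsets of $T$ and the sets $b\cup\{v_i\}$ with $b\in L_i$ and $1\le i\le h$. It is a thinning of $(H,S)$, and $A(G)$ is invariant under permutations of $v_1,\dots,v_h$.

Exchanging $v_1$ and $v_i$ in $(H,S)$ gives an instance with law $\mathbb P_k$ and planted set $T\cup\{v_i\}$. Each of these $h$ instances has a thinning with matrix $A(G)$, so an estimator succeeds on at most one. Its success probability is at most $1/h+o(1)$, and $h$ is arbitrary. ∎

## Appendix A. Concentration and combinatorial tools

### A.1 Concentration

**Lemma A.1 (Chernoff bound; see [15]).** *Let $Y$ be a sum of independent random variables, each either $[0,1]$-valued or hypergeometric. If $\mathbb EY\le m$ and $0\le s\le m$, then*
$$
\mathbb P(|Y-\mathbb EY|\ge s)\le2e^{-s^2/(3m)}.
$$

**Lemma A.2.**

*(a) (Moderate deviations.) For fixed $p\in(0,1)$ and $1\ll s\ll\sqrt n$,*
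$$
\mathbb P\big(\mathrm{Bin}(n,p)<pn-s\sqrt{p(1-p)n}\big)=e^{-(1+o(1))s^2/2}.
$$

*(b) (Finner [10].) Suppose events $F_i$ are determined by independent variables, and each variable influences at most three events. Then $\mathbb P(\bigcap_iF_i)\le\prod_i\mathbb P(F_i)^{1/3}$.*

*(c) (Bounded differences.) Suppose $Y$ is a function of independent variables, and changing the $i$th variable changes $Y$ by at most $c_i$. Then $\mathbb P(Y\le\mathbb EY-s)\le\exp(-2s^2/\sum_ic_i^2)$ for $s\ge0$.*

### A.2 Rounding and approximation

**Lemma A.3 (Beck–Fiala [3]).** *Let each column of a real matrix $\Gamma$ have $\ell_1$-norm at most $K$. For every vector $x$ with entries in $[0,1]$ there is a $0/1$ vector $y$ that agrees with $x$ on its integer coordinates and satisfies $\|\Gamma(x-y)\|_\infty\le K$.*

**Lemma A.4 (Frieze–Kannan [11]).** *Fix $\zeta>0$. Given an $n\times n$ matrix $A$, a randomized polynomial-time algorithm finds w.h.p. a partition of $[n]$ into $O_\zeta(1)$ classes and a matrix $\tilde A$, constant on each product of two classes, such that*
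$$
|\mathbf 1_U^\top(A-\tilde A)\mathbf 1_{U'}|\le\zeta n^2\|A\|_{\max}\qquad\text{for all }U,U'\subset[n].
$$

### A.3 Degree sequences and matchings

**Lemma A.5 (Gale–Ryser [23]).** *Let $(\rho_w)$ and $(s_\ell)$ be finite sequences of nonnegative integers with equal sums. A $0/1$ matrix with these row and column sums exists if and only if $\sum_{w\in I}\rho_w\le\sum_\ell\min(s_\ell,|I|)$ for every set $I$ of rows.*

**Lemma A.6 ([21, Theorem 1.5], with the degree bound of [6]).** *For each $r\ge2$ there is a constant $C$ with the following property. Let $r$ divide $N$, and let an $r$-uniform hypergraph on $N$ vertices have minimum vertex degree at least $(1-\frac1{2r})\binom{N-1}{r-1}$. If each hyperedge is kept independently with probability at least $C\log N/N^{r-1}$, then a perfect matching survives with probability tending to one as $N\to\infty$.*
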